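# How Narrow Can the Database of an Argumentation Framework Be? Tight Bounds for Disjunction-Free Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmood, Hecher and Ngonga Ngomo translate an argumentation framework with $n$ arguments into an inconsistent table, with one tuple per argument, whose repairs are the extensions of the framework. Their tables have up to $3n+3$ attributes. We determine how far this number can be lowered when their setting and repair notions are kept, but all constant-free constraints without disjunction in the head are allowed. For admissible sets the worst-case optimum is $\sqrt n+O(\log n)$. For stable extensions it is $\Theta((n/\log n)^{1/4})$. Both optima are attained by polynomial-size sets of functional and local-as-view dependencies, and both lower bounds persist if constants are allowed. For the other five semantics they treat, the optimum is $(1+o(1))\log n/\log\log n$ when the number of constraints is unrestricted. We also answer their question of which constraints can express complete semantics. Functional and tuple-generating dependencies do, again with optimum $\sqrt n+O(\log n)$. Denial constraints combined only with local-as-view, or only with full, dependencies do not.

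## 1 Introduction

Dung's argumentation frameworks (AFs) [4] describe conflicting arguments by a directed graph. A semantics then selects the jointly acceptable sets of arguments, called extensions. Database repairing has a similar aim: it selects the parts of an inconsistent table that satisfy given integrity constraints (ICs).

Mahmood, Hecher and Ngonga Ngomo [13] showed how to simulate the first task by the second. Each argument becomes one tuple, functional dependencies (FDs) express conflicts, and inclusion dependencies (IDs) express defense. They cover seven semantics, each with a linear number of attributes. They point out that FDs and IDs lie low in the hierarchy of ICs [1], and ask whether some class of ICs captures the complete and grounded semantics.

We determine what climbing this hierarchy gains. One step, from IDs to local-as-view tuple-generating dependencies (LAV tgds), lowers the number of attributes for admissible sets from $3n+3$ to $\sqrt n+O(\log n)$. Further steps gain almost nothing until disjunction is allowed. Even arbitrary tgds together with arbitrary denial constraints need more than $\sqrt n-5$ attributes.

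**Contributions.** Table 1 gives an overview. All results concern a single table with one tuple per argument.

- For admissible sets we find the optimal worst-case number of attributes up to an additive $O(\log n)$. For each individual AF we relate the optimum to a chromatic number.
- We show that complete extensions can be represented by FDs and tgds, but not by denial constraints with only LAV or only full tgds. We also find the optimal number of attributes.
- We settle the remaining six semantics of [13]. Stable semantics has an exponent of its own, which comes from the Ramsey number $R(3,t)$.

| Semantics | Repairs | Attributes in [13] | Optimum | Attained by | Refs. |
|---|---|---|---|---|---|
| adm | all | $3n+3$ | $\sqrt n+O(\log n)$ | FDs, LAV tgds | Thm. 8, 11 |
| comp | fully covering | open | $\sqrt n+O(\log n)$ | FDs, tgds | Thm. 13, 14 |
| stab | fully covering | $2n+3$ | $\Theta((n/\log n)^{1/4})$ | FDs, LAV tgds | Thm. 15 |
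| conf, naive | all, maximal | $n+1$ | $L(n)$ | denials | Thm. 16 |
| pref | maximal | $3n+3$ | $L(n)$ | denials | Thm. 16 |
| stag, semi | max. covering | $2n+3$, $3n+3$ | $L(n)$ | denials | Thm. 16 |

*Table 1. Worst-case number of attributes for constant-free, disjunction-free ICs, where $L(n)=(1+o(1))\log n/\log\log n$. The constraint sets in the first three rows have polynomial size. Those of Theorem 16 may have exponential size.*

**Related Works.** The opposite translation, from databases to frameworks, is studied in [3, 14]. It was recently extended to denial constraints with LAV tgds by using collective attacks [15]. The families of sets that AFs can realize are studied in [5]. To our knowledge, the linear bounds of [13] are the best published bounds for our direction.

We use several classical ideas. The sets in Lemma 2 are complements of a superimposed code [9]. Gottlob and Papadimitriou [7] simulate disjunction in conjunctive queries by means of auxiliary facts. Such facts are unavailable here, and our bounds measure the cost of their absence. Lemma 9 refines the familiar observation that many dependencies hold trivially in one-tuple relations (see [6, 11]). Lemma 10 uses the polynomial method [2]. The bounds for stable semantics use theorems of Kim [10] and of Joret, Micek, Reed and Smid [8].

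## 2 Preliminaries

**Abstract Argumentation.** An AF is a finite directed graph $\mathcal F=(A,R)$. We write $n=|A|$ and assume $n\ge2$. The set of attackers of $q$ is $q^-$. The *range* $S^+$ consists of $S$ and all arguments it attacks. A set $S$ *defends* $a$ if it meets $q^-$ for every $q\in a^-$.

A set is *conflict-free* (conf) if it contains no attack. A conflict-free set $S$ is *admissible* (adm) if it defends its members, *complete* (comp) if it defends exactly its members, and *stable* (stab) if $S^+=A$. The *naive* and *preferred* (pref) extensions are the maximal conflict-free and the maximal admissible sets. The *stage* (stag) and *semi-stable* (semi) extensions are the conflict-free and the admissible sets of maximal range. They are naive and preferred, respectively. The *grounded* extension is the least complete one.

For a graph $G$, let $\mathcal F_G$ be the AF in which any two distinct non-adjacent vertices attack each other. Its conflict-free sets are the cliques of $G$. Its naive, preferred, stable, stage and semi-stable extensions are the maximal cliques.

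**Databases and Repairs.** A database (DB) $\langle T,D\rangle$ consists of a table $T$ and a finite set $D$ of ICs. Its *width* is the number of attributes. An IC has the form
$$\forall\bar x\,\Big(\varphi(\bar x)\wedge\beta(\bar x)\to\bigvee_{i=1}^{h}\exists\bar y_i\,\psi_i(\bar x,\bar y_i)\Big).$$
Here $\varphi$ and the $\psi_i$ are conjunctions of $T$-atoms, $\beta$ is a Boolean combination of equalities, and every variable of $\bar x$ occurs in $\varphi$. Variables may repeat within an atom. ICs contain no constants unless we say otherwise.

An IC is *disjunction-free* if $h\le1$. It is a *denial constraint* if $h=0$; this class includes FDs and equality-generating dependencies. It is a *tgd* if $h=1$ and $\beta$ is absent. A tgd is *LAV* if $\varphi$ is a single atom, and *full* if it has no existential variable.

As in [13], a *repair* is any subset of $T$ that satisfies $D$. For a possibly empty sequence $X$ of attributes, let $\mathrm{dom}(P[X])$ be the set of values that $P$ has in these attributes. A repair $P$ is *fully covering* if $\mathrm{dom}(P[X])=\mathrm{dom}(T[X])$. It is *maximally covering* if $\mathrm{dom}(P[X])$ is inclusion-maximal among repairs.

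**Definition 1 (Representation).** A DB for $\mathcal F$ has exactly one tuple for each argument, and we identify the two. It *represents* $\sigma(\mathcal F)$ if the $\sigma$-extensions are exactly

- the repairs, for conf and adm;
- the maximal repairs, for naive and pref;
- the fully covering repairs with respect to some $X$, for stab and comp;
- the maximally covering repairs with respect to some $X$, for stag and semi.

Let $w_\sigma(\mathcal F)$ be the least width of such a DB with disjunction-free ICs. Let $w_\sigma(n)$ be its maximum over all AFs with $n$ arguments.

Except for comp, this is the pairing of [13]. For comp, our construction uses covering only to discard the empty repair when necessary.

## 3 A Narrow DB View of Abstract Argumentation

We first use $O(\log n)$ attributes to identify tuples and express conflicts. We then express defense through a coloring of the arguments, which is stored in further attributes. Finally, we prove that the resulting width is essentially optimal.

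### 3.1 Conflict DBs via Superimposed Codes

**Lemma 2.** One can compute in polynomial time $\ell=O(\log n)$ and sets $K_a\subseteq[\ell]$ for $a\in A$, all containing $1$, such that
$$K_a\cap K_b\not\subseteq K_d\qquad\text{whenever }d\notin\{a,b\}.\tag{1}$$
The case $a=b$ is included.

*Proof.* Put $1$ into every set, and then add one element at a time. Suppose the new element joins each set independently with probability $1/2$. It then witnesses (1) for a given triple with probability at least $1/8$. The method of conditional expectations finds a choice that serves at least one eighth of the remaining triples. There are fewer than $n^3$ triples, so $\lceil3\log_{8/7}n\rceil$ rounds suffice. ∎

**Definition 3 (Colored table).** Let $\kappa$ color the arguments by two-element subsets of $[m]$. Let $\tau_a$ be the transposition of $[m]$ that swaps the elements of $\kappa(a)$. The table $T_\kappa$ has attributes $z_1,\dots,z_\ell,u_1,\dots,u_m$, with
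$$a[z_i]=\begin{cases}0&\text{if }i\in K_a,\\ a&\text{otherwise,}\end{cases}\qquad a[u_i]=\tau_a(i).$$
Argument names are taken to be different from all integers.

**Example 4.** For $A=\{a,b,c\}$ with colors $\{1,2\},\{1,3\},\{2,3\}$, one such table is the following.

| | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $u_1$ | $u_2$ | $u_3$ |
|---|---|---|---|---|---|---|---|
| $a$ | 0 | $a$ | 0 | 0 | 2 | 1 | 3 |
| $b$ | 0 | 0 | $b$ | 0 | 3 | 2 | 1 |
| $c$ | 0 | 0 | 0 | $c$ | 1 | 3 | 2 |

Columns $u_1$ and $u_2$ have no common value in $\{a\}$, but they have one in $\{a,b\}$ and in $\{a,c\}$. A single join thus tells $a$ that "$b$ or $c$" is present.

We write formulas with tuple variables. Each stands for one $T$-atom, and an equality between cells means that they carry the same variable. We need three gadgets.

- For $a\ne b$, let $f_{ab}$ be the FD $(z_i)_{i\in K_a\cap K_b}\to z_1,\dots,z_\ell$.
- Let $\mathrm{Is}_b(x)$ be the single atom in which the cells $x[z_i]$ with $i\in K_b$ carry the same variable.
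- Let $i_1,\dots,i_r$ list $[\ell]\setminus K_d$, which is non-empty by (1). Writing $p_0$ for $s$ and $p_r$ for $t$, put
$$\mathrm{Link}_d(s,t):=\exists p_1,\dots,p_{r-1}\ \bigwedge_{j=1}^{r}p_{j-1}[z_{i_j}]=p_j[z_{i_j}].$$

**Lemma 5.** Let $S\subseteq T_\kappa$ and $s,t\in S$.

1. $S$ violates $f_{ab}$ iff $a,b\in S$.
2. $\mathrm{Is}_b(s)$ holds iff $s=b$.
3. $\mathrm{Link}_d(s,t)$ holds in $S$ iff both or neither of $s,t$ equal $d$.

*Proof.* By (1) the sets $K_a$ are pairwise incomparable, so distinct arguments differ on some $z_i$. Distinct $c,d$ agree on $z_i$ iff $i\in K_c\cap K_d$. They therefore violate $f_{ab}$ iff $K_a\cap K_b\subseteq K_c\cap K_d$. By (1), this means $\{c,d\}=\{a,b\}$.

Since $1\in K_b$ and $s[z_1]=0$, the atom $\mathrm{Is}_b(s)$ holds iff $K_b\subseteq K_s$, that is, iff $s=b$.

For $i\notin K_d$, only the tuple $d$ has the value $d[z_i]$. So no step of $\mathrm{Link}_d$ enters or leaves $d$, which gives one direction of the last claim. Conversely, if $s=t=d$, let every $p_j$ be $d$. If $s,t\ne d$, use (1) to choose $i_j\in(K_s\cap K_t)\setminus K_d$. Then let $p_0,\dots,p_{j-1}$ be $s$ and let $p_j,\dots,p_r$ be $t$. ∎

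### 3.2 Defense DBs via LAV Dependencies

Defense is a disjunction: if $b$ is present, then so is some member of a set $C$. For $C\subseteq A\setminus\{b\}$ and $\kappa(b)=\{i,j\}$, let $\lambda_{b,C}$ be
$$\forall x\,\Big[\mathrm{Is}_b(x)\to\exists s_1,s_2,t_1,t_2\,\Big(s_1[u_i]=s_2[u_j]\wedge\bigwedge_{e=1,2}\Big(\mathrm{Link}_b(s_e,t_e)\wedge\!\!\bigwedge_{d\notin C\cup\{b\}}\!\!\mathrm{Link}_d(x,t_e)\Big)\Big)\Big].$$
The only equality between $u$-cells involves existential tuples. Every other equality in the head stays within one attribute. Hence the head never identifies two cells of $x$, and $\lambda_{b,C}$ is a LAV tgd with $O(n\log n)$ atoms.

**Lemma 6.** Every $S\subseteq T_\kappa$ with $b\notin S$ satisfies $\lambda_{b,C}$. If $b\in S$, then $S\models\lambda_{b,C}$ iff $S$ meets $C$ and is not monochromatic.

*Proof.* The body matches only $x=b$, so let $b\in S$.

Suppose the head holds. Tuples of color $\{i,j\}$ have the value $j$ in $u_i$ and the value $i$ in $u_j$. Hence some $s_e$ has a color different from that of $b$. By Lemma 5, $t_e\neq b$, and $t_e\ne d$ for all $d\notin C\cup\{b\}$. Thus $t_e\in C$.

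Conversely, let $c\in S\cap C$, and let $g\in S$ have a color other than $\{i,j\}$. Then $\tau_g$ fixes $i$ or $j$. In the first case $g[u_i]=i=b[u_j]$, and we take $(s_1,t_1,s_2,t_2)=(g,c,b,b)$. In the second case $b[u_i]=j=g[u_j]$, and we take $(b,b,g,c)$. All links hold by Lemma 5. ∎

It remains to choose the colors. Call $b$ *dependent* if $\{b\}$ is not admissible. Call a coloring *proper* if no admissible set that contains a dependent argument is monochromatic. Let $\chi(\mathcal F)$ be the least number of colors in a proper coloring.

**Lemma 7.** Every AF has a proper coloring with at most $\lceil n/2\rceil+1$ colors, computable in polynomial time.

*Proof.* Let $H$ be the graph on $A$ that joins distinct $a,b$ unless both are dependent and $\{a,b\}$ is admissible. By the Tutte–Berge formula [12], a maximum matching of $H$ misses exactly $\max_{U\subseteq A}(\mathrm{odd}(H-U)-|U|)$ vertices, where $\mathrm{odd}$ counts the components of odd order. We show that this number is at most $1$.

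Suppose $H-U$ has $p\ge2$ components, and choose one vertex $b_i$ from each. The $b_i$ are dependent, and any two of them form an admissible set. So each $b_i$ has an attacker $q_i$ that it does not attack, and every $b_j$ with $j\ne i$ attacks $q_i$. It follows that the $q_i$ are pairwise distinct. They also differ from the $b_j$, which form a conflict-free set. Each $q_i$ is in conflict with both $b_1$ and $b_2$, and is therefore adjacent to both in $H$. This forces $q_i\in U$, so $|U|\ge p$, as required.

A maximum matching, which can be found in polynomial time, thus partitions $A$ into $\lceil n/2\rceil$ parts. Each part is an edge of $H$ or a single vertex. Color each dependent argument by its part, and give all other arguments one extra color. A monochromatic set containing a dependent $b$ is either $\{b\}$ or an edge of $H$ with two dependent ends. Neither is admissible. ∎

**Theorem 8.** For every AF $\mathcal F$, one can construct in polynomial time a DB of width at most $\sqrt n+O(\log n)$ that uses only FDs and LAV tgds and represents $\mathrm{adm}(\mathcal F)$ and $\mathrm{pref}(\mathcal F)$. Moreover,
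$$w_{\rm adm}(\mathcal F)\le\sqrt{2\chi(\mathcal F)}+O(\log n).$$

*Proof.* Take a proper coloring $\kappa$ with $r$ colors. For $m=\lceil\sqrt{2r}\rceil+1$ we have $\binom m2\ge r$, so the colors can be taken to be two-element subsets of $[m]$. On $T_\kappa$ impose

- $f_{ab}$ for every attack between distinct arguments $a,b$;
- $\lambda_{b,\emptyset}$ for every self-attacking $b$;
- $\lambda_{b,q^-}$ whenever $(q,b)\in R$ and $(b,q)\notin R$.

By Lemmas 5 and 6, the first two groups hold exactly in the conflict-free sets, and every repair is admissible. Conversely, let $S$ be admissible and consider a tgd of the third group with $b\in S$. Then $S$ meets $q^-$. Also, $b$ is dependent, so $S$ is not monochromatic. Hence the tgd holds.

The repairs are thus the admissible sets, and the maximal repairs are the preferred extensions. The width is $\ell+m$. Now use either Lemma 7 or $r=\chi(\mathcal F)$. ∎

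### 3.3 Optimality of the Construction

In this subsection, $\langle T,D\rangle$ is any DB with attributes $1,\dots,k$ and disjunction-free ICs, *which may contain constants*. Call a tuple $b$ *needy* if it lies in some repair but $\{b\}$ is not a repair.

**Lemma 9.** Every needy tuple $b$ satisfies one of the following.

(i) There are $i<j$ with $b[i]\ne b[j]$ such that columns $i$ and $j$ have a common value in every repair containing $b$.

(ii) There are a column $i$ and a value $v\ne b[i]$ such that $v$ occurs in column $i$ of every repair containing $b$.

*Proof.* Some IC fails in $\{b\}$. So some assignment $\nu$ sends all atoms of its body $\varphi$ to $b$ and satisfies $\beta$, but does not extend to the head in $\{b\}$. The same $\nu$ satisfies the body in every repair $P$ containing $b$, and such a repair exists. Hence the IC has a head $\exists\bar y\,\psi$, and for each such $P$ some extension of $\nu$ sends all atoms of $\varphi\wedge\psi$ into $P$.

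If a variable of $\varphi\wedge\psi$ occurs at positions $i<j$ with $b[i]\ne b[j]$, possibly in different atoms, then its value witnesses (i). If a constant $v\ne b[i]$ occurs at position $i$ in $\psi$, then (ii) holds. Otherwise, give each variable the common value of $b$ at its positions. This extends $\nu$ and sends every atom of $\psi$ to $b$, a contradiction. ∎

Fix one witness for each needy $b$. The *slot* of $b$ is $\{i,j\}$ in case (i) and $\{i\}$ in case (ii). Its *start* is $b[i]$, and its *end* is $b[j]$ or $v$, respectively. Start and end are distinct values of $T$, and there are $\binom{k+1}2$ slots. Lemma 9 has the following consequence.

> (∗) If a non-empty repair consists of needy tuples with the same slot, then the start of one of them is the end of another.

The next lemma shows that transpositions use the available pairs of columns almost perfectly.

**Lemma 10.** Let $B\subseteq T$ have $N\ge3$ tuples. Suppose every two-element subset of $B$ is a repair and no one-element subset is. Then $N\le\binom k2+5k$.

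*Proof.* All tuples of $B$ are needy, and we consider only these tuples.

Suppose distinct $b,b'$ have the same slot $\{i\}$, with ends $v,v'$. A third tuple $c$ satisfies $v=c[i]=v'$. But $b[i]=v'$ and $b[i]\ne v$, a contradiction. So at most $k$ tuples have a one-element slot.

If $b$ has the slot $\{i,j\}$, then every other tuple $c$ satisfies
$$c[i]=c[j]\quad\text{or}\quad c[i]=b[j]\quad\text{or}\quad c[j]=b[i].\tag{2}$$
Call $e=\{i,j\}$ *crowded* if it is the slot of two distinct tuples $b_e,b'_e$. By (2), after possibly exchanging their names, their projections to $(i,j)$ are $(v_0,v_1)$ and $(v_1,v_2)$. Here $v_0\ne v_1$ and $v_1\ne v_2$.

Let $c$ be any further tuple with $c[i]\ne c[j]$. Applying (2) to $b_e$ and to $b'_e$ gives
$$(c[i]=v_1\ \text{ or }\ c[j]=v_0)\quad\text{and}\quad(c[i]=v_2\ \text{ or }\ c[j]=v_1).$$
If $c[i]=v_1$, the second condition forces $c[j]=v_1$, which is excluded. So $c[j]=v_0$, and then $c[i]=v_2$. We have shown that
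$$c[i]=c[j]\ \text{ or }\ (c[i],c[j])=(v_2,v_0)\qquad\text{for all }c\in B\setminus\{b_e,b'_e\}.\tag{3}$$
By (2), tuples with the slot $e$ have distinct projections to $(i,j)$. So by (3), at most three tuples have this slot.

To count the crowded slots, identify the values of $T$ with distinct real numbers. For crowded $e$ define
$$P_e(x)=(x_i-x_j)(x_i+x_j-v_0-v_2)=x_i^2-x_j^2-(v_0+v_2)(x_i-x_j).$$
By (3), $P_e$ vanishes on $B\setminus\{b_e,b'_e\}$. In particular, it vanishes at $b_{e'}$ for every other crowded slot $e'$. On the other hand,
$$P_e(b_e)=(v_0-v_1)(v_1-v_2)\ne0.$$
So the polynomials $P_e$ are linearly independent. They lie in the span of $x_1,\dots,x_k,x_1^2,\dots,x_k^2$, hence at most $2k$ slots are crowded. Altogether, $N\le k+\binom k2+2\cdot2k$. ∎

**Theorem 11.** The following hold for disjunction-free ICs, even with constants.

1. For every $n\ge6$ there is an AF with $n$ arguments whose admissible sets need width greater than $\sqrt n-5$.
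2. For every AF $\mathcal F$, the width $k$ of any DB representing $\mathrm{adm}(\mathcal F)$ satisfies $\chi(\mathcal F)\le1+k(k+1)\lceil\log_2(nk)\rceil$.

In particular, $\sqrt n-5<w_{\rm adm}(n)\le\sqrt n+O(\log n)$.

*Proof.* For the first claim, let $N=\lfloor n/2\rfloor$. Take arguments $b_i,q_i$ for $i\in[N]$, and one isolated argument if $n$ is odd. Let $q_i$ attack $b_i$, and let $b_j$ attack $q_i$ for all $j\ne i$. No set $\{b_i\}$ is admissible, and every set $\{b_i,b_j\}$ with $i\neq j$ is. Lemma 10 gives
$$n\le2N+1\le k^2+9k+1<(k+5)^2.$$

For the second claim, label the values of $T$ by distinct bit strings of length $\lceil\log_2(nk)\rceil$. Color each needy tuple by its slot, a position where the labels of its start and end differ, and the bit of its start at that position. Give all other tuples one extra color. This uses at most the stated number of colors.

A dependent member of an admissible set is needy. If that set were monochromatic, it would consist of needy tuples with one slot, and no start in it would equal an end. This contradicts (∗), so the coloring is proper. ∎

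**Remark 12.** The square root disappears on both sides of our range of ICs. Suppose that only FDs and IDs are used for the AF of Theorem 11. An ID $X\subseteq Y$ violated by $\{b_i\}$ gives $b_j[Y]=b_i[X]\ne b_i[Y]$ for all $j\ne i$. So in some column $b_i$ alone differs from the other $b_j$, and the width is at least $N$. If instead disjunction is allowed, we can replace $\lambda_{b,C}$ by $\forall x\,(\mathrm{Is}_b(x)\to\bigvee_{c\in C}\exists y\,\mathrm{Is}_c(y))$. The $u$-attributes are then unnecessary, and width $O(\log n)$ suffices for every AF.

## 4 Covering Repairs & Other Semantics

The attribute $z_1$ is constant in $T_\kappa$. The fully covering repairs for $X=(z_1)$ are therefore the non-empty repairs, while for empty $X$ they are all repairs.

### 4.1 Complete and Grounded Semantics

We first show that two natural classes fail, whatever the width.

**Theorem 13.** There is an AF whose complete extensions cannot be represented by denial constraints and LAV tgds. There is also an AF whose complete extensions cannot be represented by denial constraints and full tgds. Both statements hold with constants, and for each of the four kinds of repairs in Definition 1.

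*Proof.* In both AFs below, the empty set and some non-empty set are complete. This rules out maximal repairs. For either kind of covering repairs, it forces $X$ to be empty. So the complete extensions would have to be exactly the repairs.

First, let $c_i$ and $q_i$ attack each other, and let $q_i$ attack $a$, for $i=1,2$. The sets $\{c_1\}$, $\{c_2\}$ and $\{c_1,c_2,a\}$ are complete. LAV tgds are preserved under unions, and denial constraints under subsets. Hence $\{c_1,c_2\}$ would be a repair. It is not complete, since it defends $a$.

Second, let $c$ and $c'$ attack each other and $q$, and let $q$ attack $a$. The sets $\{c,a\}$ and $\{c',a\}$ are complete. Full tgds and denial constraints are preserved under intersections. Hence $\{a\}$ would be a repair, although it is not admissible. ∎

**Theorem 14.** For every AF $\mathcal F$, one can construct in polynomial time a DB of width at most $\sqrt n+O(\log n)$ that uses only FDs and tgds and represents $\mathrm{comp}(\mathcal F)$. For all large $n$, some AF with $n$ arguments needs width greater than $\sqrt n-6$ under disjunction-free ICs, even with constants.

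*Proof.* Start from the DB of Theorem 8. For each argument $a$, we add tgds stating that a non-empty set which defends $a$ contains $a$.

If $\{b\}$ defends $a$, add $\forall x\,(\mathrm{Is}_b(x)\to\exists y\,\mathrm{Is}_a(y))$. This handles the singletons.

For larger sets, fix distinct $b,c$ and begin a body with $\mathrm{Is}_b(x)\wedge\mathrm{Is}_c(x')$. By Lemma 5, "$t\ne d$" is then expressed by $\mathrm{Link}_d(x,t)$ if $d\ne b$, and by $\mathrm{Link}_b(x',t)$ if $d=b$. Conjunctions of these formulas express "$t\in C$" for any $C\subseteq A$. For each such pair $b,c$, add
$$\mathrm{Is}_b(x)\wedge\mathrm{Is}_c(x')\wedge\bigwedge_{q\in a^-}(t_q\in q^-)\ \to\ \exists y\,\mathrm{Is}_a(y),$$
where all variables of the body, including those inside the links, are universally quantified. The body has a match in $S$ iff $b,c\in S$ and $S$ defends $a$.

All these tgds have polynomial size. The non-empty repairs are now exactly the non-empty complete extensions. Take $X$ empty if every argument is attacked, which is when $\emptyset$ is complete. Otherwise take $X=(z_1)$.

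For the lower bound, let $\ell$ be as in Lemma 2 and put $N=\lfloor(n-\ell)/2\rfloor$. Take $N$ sets $K_1,\dots,K_N$ from that lemma. Start with the arguments $b_i,q_i$ for $i\in[N]$ and their attacks from Theorem 11. Add $h_1,\dots,h_\ell$, and let $b_i$ and $h_p$ attack each other iff $p\notin K_i$. Pad to $n$ arguments, and make every argument other than the $b_i$ self-attacking.

Every argument is attacked, so $\emptyset$ is complete and $X$ must be empty. No set $\{b_i\}$ is complete. Each set $\{b_i,b_j\}$ with $i\ne j$ is admissible. Being conflict-free, it defends no self-attacking argument. It defends no other $b_d$ either: for $p\in(K_i\cap K_j)\setminus K_d$, it does not attack the attacker $h_p$ of $b_d$. So the set is complete. Lemma 10 gives $k>\sqrt{2N}-5\ge\sqrt n-6$ for large $n$. ∎

The grounded extension is the least fully covering repair of the DB just constructed.

### 4.2 Stable Semantics

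We use two published results.

- **Joret, Micek, Reed and Smid [8, Corollary 2].** Every $n$-vertex graph has a coloring with $O(\sqrt{n/\log n})$ colors in which no maximal clique of size at least two is monochromatic.
- **Kim [10].** For all large $n$, some triangle-free $n$-vertex graph has independence number $O(\sqrt{n\log n})$.

**Theorem 15.** We have $w_{\rm stab}(n)=\Theta((n/\log n)^{1/4})$. The upper bound uses a polynomial-size set of FDs and LAV tgds. The lower bound holds for symmetric AFs, even if the ICs contain constants.

*Proof.* For the upper bound, join distinct arguments if they form a conflict-free pair. Every stable extension is a maximal clique of this graph. Let $\kappa$ be the coloring from [8]. Then $T_\kappa$ has width $\ell+m=O((n/\log n)^{1/4})$.

Impose the first two groups of ICs from Theorem 8. Add $\lambda_{b,\,q^-\cup\{q\}}$ for all $b\in A$ and $q\notin\{b\}^+$, and let $X=(z_1)$.

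A fully covering repair $S$ is conflict-free and contains some $b$. Every $q$ either lies in $\{b\}^+$, or $S$ meets $q^-\cup\{q\}$. Hence $S$ is stable. Conversely, a stable set $S$ is non-empty. If $b\in S$ and $q\notin\{b\}^+$, then $S$ meets $q^-\cup\{q\}$ in an argument other than $b$. So $S$ is a maximal clique of size at least two and is not monochromatic. By Lemma 6, it is a repair.

For the lower bound, let $G$ be Kim's graph and $\alpha$ its independence number. The stable extensions of $\mathcal F_G$ are the edges and the isolated vertices of $G$. Consider a representation of width $k$. Every vertex $b$ is of at least one of the following three kinds.

1. *The vertex $b$ is isolated.* There are at most $\alpha$ such vertices.
2. *The set $\{b\}$ misses a value of $\mathrm{dom}(T[X])$.* Every edge covers all these values, so there are at most $2k$ of them. For the same reason, the vertices missing a given value form an independent set. This accounts for at most $2k\alpha$ vertices.
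3. *The tuple $b$ is needy.* Fix a slot, and split the values uniformly at random into left and right. Keep the tuples of this slot whose start is left and whose end is right. Each is kept with probability $1/4$. By (∗), the kept tuples always form an independent set. So each slot has at most $4\alpha$ tuples.

Therefore
$$n\le\alpha\Big(1+2k+4\tbinom{k+1}2\Big)\le2(k+1)^2\alpha.$$
Since $\alpha=O(\sqrt{n\log n})$, this gives $k=\Omega((n/\log n)^{1/4})$. ∎

### 4.3 The Remaining Semantics

For the other five semantics, subsets of extensions need not be excluded by the constraints. Denial constraints then suffice.

**Theorem 16.** Let $\sigma\in\{\mathrm{conf},\mathrm{naive},\mathrm{pref},\mathrm{stag},\mathrm{semi}\}$. For constant-free ICs, with no bound on their number,
$$w_\sigma(n)=(1+o(1))\frac{\log n}{\log\log n}.$$

*Proof.* The *pattern* of a tuple is the partition of its positions by equality of values. A $k$-element set has $k^{(1-o(1))k}$ partitions. So for some $k=(1+o(1))\log n/\log\log n$, the $n$ arguments can be given tuples with distinct patterns and pairwise disjoint sets of values.

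A formula $\beta$ can recognize each pattern. One denial constraint can thus forbid exactly the supersets of any given non-empty set. Forbid every set that lies in no $\sigma$-extension. An extension always exists, so the empty set is not forbidden. The repairs are then the subsets of extensions, which settles conf. For the other semantics the extensions form an antichain, so they are the maximal repairs. Since the tuples have disjoint sets of values, these are also the maximally covering repairs with respect to all attributes.

For the lower bound, fix a balanced bipartition of $A$. It carries $2^{\Omega(n^2)}$ bipartite graphs $G$ without isolated vertices. Suppose that every $\mathcal F_G$ has a representation of width at most $k$. We may assume $k\le\log n$.

For conf, naive and pref, the edges of $G$ are exactly the two-element repairs. For stag and semi, every maximally covering repair has two elements. The edges are therefore those two-element repairs whose values on $X$ are maximal among two-element repairs.

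Since the ICs have no constants, whether $\{a,b\}$ is a repair depends only on the pattern of the concatenated tuple $ab$. Hence $G$ is determined by the table up to renaming of values, by the attributes in $X$, and by a set of patterns on at most $2k$ positions. Counting these data, together with the exact width, gives
$$k\cdot(nk)^{nk}\cdot2^k\cdot2^{(2k)^{2k}}\ \ge\ 2^{\Omega(n^2)}.$$
The first three factors are $2^{o(n^2)}$. Thus $(2k)^{2k}=\Omega(n^2)$, and so $k\ge(1-o(1))\log n/\log\log n$. ∎

## 5 Discussion, Conclusion, and Future Work

The translations of [13] have linear width for all seven semantics. Optimizing over disjunction-free ICs splits these semantics into three groups, with widths of order $\sqrt n$, $(n/\log n)^{1/4}$ and $\log n/\log\log n$. Complete semantics joins the first group. The two polynomial lower bounds have a common cause: a tuple that may not stand alone needs a column, or a pair of columns, that certifies the presence of another tuple.

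**Scope of the Results.** Our tables are narrower than those of [13], but our constraints are larger and carry most of the attack relation. The bounds also depend on the repair notion paired with each semantics. For example, with maximal repairs, the construction of Theorem 16 represents every non-empty family of stable extensions.

**Outlook and Future Research Directions.** We do not know whether the additive $O(\log n)$ in Theorems 8 and 14 can be replaced by a constant. The trade-off between the width and the number of atoms per tgd is also open. Finally, one may insist on constraint sets of polynomial size for the preferred, stage and semi-stable semantics. For preferred semantics, Theorems 8 and 16 then place the optimum between $(1-o(1))\log n/\log\log n$ and $\sqrt n+O(\log n)$.
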